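# Asynchronous second order Richardson at generic constant speeds: the exponent 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how much the second order Richardson method can be accelerated in the following model of asynchronous execution. Threads sweep forward and backward over their unknowns, updating them in place, each at its own constant speed. Data from other threads may be out of date by a fraction $\tau$ of a sweep. The matrix $A=I-T$ is symmetric with unit diagonal, $\lambda_{\min}(A)\ge1/\kappa$, and $\rho(|T|)$ is bounded. For almost all speeds, suitable constant parameters give linear convergence on the time scale $\kappa^{2/3}\log\kappa+\tau\kappa$. Conversely, for every choice of the parameters, the worst-case time to halve the error is at least of order $\kappa^{2/3}+\tau\kappa/\log^3\kappa$. The first order method, and every parameter pair covered by the convergence theorem of Chow, Frommer and Szyld, needs time at least of order $\kappa/\log^{3/2}\kappa$. The assumption on the speeds cannot be dropped: with three equally fast threads, and matrices $T$ of mixed sign allowed, no parameters accelerate.

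## 1. Introduction

In an asynchronous iteration, each thread keeps relaxing its own unknowns with whatever values it can currently see. Such an iteration departs from the synchronous one in two ways: the unknowns are updated unequally often, and the values used may be old. For $x=Tx+b$, Chazan and Miranker [3] showed that convergence under arbitrary effects of both kinds is equivalent to $\rho(|T|)<1$; see also the survey [7].

Chow, Frommer and Szyld [4] applied this criterion to the second order Richardson method
$$x^{k+1}=x^k+\beta(x^k-x^{k-1})+(1+\beta)\alpha\,(b-Ax^k),\qquad A=I-T.$$
For $T\ge0$ with real spectrum and $\rho=\rho(T)<1$, they proved asynchronous convergence when
$$\alpha>0,\qquad |1+\beta|\,(|1-\alpha|+\alpha\rho)+|\beta|<1. \tag{1.1}$$
This forces $\beta<(1-\rho)/(1+\rho)$. With $\kappa=1/(1-\rho)$, the synchronous method needs $\beta$ near 1 to lower the iteration count from order $\kappa$ to order $\sqrt\kappa$. In the experiments of [4], values of $\beta$ near 1 often worked, but load imbalance was harmful. This leaves open how much acceleration can be guaranteed when threads run at different speeds.

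We answer this question for threads that run at constant speeds and perform symmetric sweeps in place. The recurrence is unchanged, and the threads use no clocks, counters or random numbers. For almost all speeds and small latency, the best worst-case time is $\kappa^{2/3}$, up to one logarithm (Theorem 4.1). Inside the region (1.1) it is at least $\kappa^{1-o(1)}$ (Theorem 3.2). The upper bound follows from a result for general executions, in which the degree of asynchrony is measured by a discrepancy of the update times (Theorem 4.2).

In related work, rates for asynchronous relaxation with randomly chosen coordinates are proved in [1, 2]; these rates are not accelerated. Asynchronous Chebyshev methods are developed in [14]. The accelerated asynchronous method of [10] uses random coordinates and a different recurrence. Gürbüzbalaban et al. [9] delay the whole gradient by a fixed positive number of iterations and show that the heavy-ball method, which is second order Richardson, then does not accelerate. They restore acceleration with a third parameter. They also find the exponent $2/3$, but for Nesterov's method with delay one. We know of no earlier accelerated bound for the two-parameter Richardson method on threads of unequal speeds.

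Several of our tools are borrowed. The energy (2.5) is the Lyapunov function used for cyclic heavy-ball methods by Sun et al. [13]. The view of overrelaxation as a damped wave goes back to Garabedian [8], and our proof of decay follows the multiplier method for such waves [11]. Resonances between unequal step sizes are known from asynchronous time integrators [6].

## 2. The setting

Fix $K\ge1$. Let $\kappa\ge2$ and $\lambda=1/\kappa$. We consider real symmetric matrices $A=I-T$, of any order, such that
$$T_{ii}=0,\qquad \lambda_{\min}(A)\ge\lambda,\qquad \rho(|T|)\le K. \tag{2.1}$$
Their condition number is at most $(1+K)\kappa$. Diagonally scaled Stieltjes matrices, including the test matrices of [4], have $T\ge0$ and allow $K=1$. We take the right-hand side to be zero, so that $x$ is the error, and write $\|x\|_A^2=x^TAx$.

**The iteration.** Updates occur at times $0<t_1<t_2<\cdots$. Each unknown $x_i$ remembers its last step $d_i$, initially zero. Update $k$ acts on the unknown $i=i_k$ by
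$$\delta_k=\beta d_i+a\,(r_k-u_k),\qquad x_i\leftarrow x_i+\delta_k,\qquad d_i\leftarrow\delta_k, \tag{2.2}$$
where
$$a=(1+\beta)\alpha,\qquad r_k=-\big(Ax(t_k-)\big)_i,\qquad u_k=\sum_{l\in M_k}T_{i,i_l}\,\delta_l .$$
Here $M_k$ is the set of earlier updates that update $k$ *misses*, so $r_k-u_k$ is the residual computed from the data it sees. The functions $x(t)$ and $d(t)$ are right-continuous. We write $\delta_k^-=d_i(t_k-)$ for the previous step of the same unknown.

**The threads.** There are $p\ge2$ threads, with sweep times $h_1,\dots,h_p>0$ normalized by $\max_\nu h_\nu=1$. Thread $\nu$ owns $n_\nu$ unknowns and updates them at a uniform pace in the order $1,\dots,n_\nu,n_\nu,\dots,1$, repeatedly. Thus its $l$th unknown is updated at the positive times in
$$\phi_\nu+h_\nu(2\mathbb Z\pm\theta),\qquad \theta=(l-\tfrac12)/n_\nu .$$
The phases $\phi_\nu$ are arbitrary, provided that no two update times coincide. For a *latency* $\tau\in[0,1]$, the set $M_k$ may be any set of updates made by other threads during $[t_k-\tau,t_k)$. In our examples, threads that are not mentioned own uncoupled unknowns with zero error.

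The *halving time* $H=H(\alpha,\beta)$ is the infimum of the times after which $\|x(t)\|_A\le\frac12\|x(0)\|_A$ holds for all matrices (2.1), partitions, phases, sets $M_k$ and initial vectors. An unknown may wait until time 1 for its first update, so $H\ge1$.

**Generic speeds.** Let $\Delta(m)$ be the supremum of
$$\Big|\,\#\{1\le l\le m' : l\,h_\nu/h_{\nu'}\in I \bmod 1\}-m'|I|\,\Big|$$
over $\nu\ne\nu'$, $m'\le m$ and arcs $I\subset\mathbb R/\mathbb Z$. Then $\Delta(m)\ge1$ for $m\ge1$. We call the speeds *generic* if
$$\Delta(m)=O\big(\log^{3/2}(m+1)\big).$$
By a theorem of Khintchine, the discrepancy above is $O(\log m\,(\log\log m)^2)$ for almost every ratio. It is $O(\log m)$ for quadratic irrationals; see [5, 12] for both facts. Hence almost all speeds are generic, and so are the sweep times $(1,1/\sqrt2,1/\sqrt3)$. We also use Koksma's inequality [12, Chapter 2]. If $f$ is 1-periodic, with mean zero and variation $\operatorname{Var}f$ over a period, then for every $y$ and $\nu\neq\nu'$,
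$$\Big|\sum_{l=1}^m f(y+l\,h_\nu/h_{\nu'})\Big|\le\Delta(m)\operatorname{Var}f. \tag{2.3}$$

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $K$ and the sweep times. The same holds for the constants in $O(\cdot)$.

**An energy identity.** For $a>0$, put
$$\mu=\frac{|\beta|}{a},\qquad g=\frac{1-|\beta|}{a}-\frac12,\qquad q_k=\begin{cases}\delta_k-\delta_k^-,&\beta\ge0,\\ \delta_k+\delta_k^-,&\beta<0.\end{cases}$$
Then (2.2) becomes
$$r_k=(g+\tfrac12)\delta_k+\mu q_k+u_k. \tag{2.4}$$
Define
$$E(t)=\tfrac12\|x(t)\|_A^2+\tfrac\mu2\|d(t)\|_2^2 . \tag{2.5}$$
At update $k$ the first term changes by $-r_k\delta_k+\frac12\delta_k^2$, and the second by $\mu q_k\delta_k-\frac\mu2q_k^2$. Therefore
$$E(t_k)-E(t_k-)=-g\delta_k^2-\tfrac\mu2q_k^2-u_k\delta_k. \tag{2.6}$$

The next lemma shows that $g$ cannot be substantially negative. It holds for all speeds.

**Lemma 2.1.** *If $H<\infty$, then $|\beta|<1$, $0<a\le4$ and $g\ge-\lambda/2$.*

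*Proof.* Consider a second order linear recurrence with characteristic roots $z_1,z_2\ne1$, started from $y_0=y_{-1}=1$. Since $y_k-z_2y_{k-1}=z_1^k(1-z_2)$, the solution is unbounded if $|z_1|>1$.

For $A=I$, each unknown obeys $y_{k+1}=(1+\beta-a)y_k-\beta y_{k-1}$. If $a=0$, the solution is constant, which is excluded. Otherwise 1 is not a root, so both roots lie in the closed unit disk. This gives $|\beta|\le1$ and $0<a\le2(1+\beta)$, and proves the lemma for $\beta\le0$.

For $\beta>0$ it suffices to show that $a(1-\lambda)\le2(1-\beta)$. If this fails, there is $\sigma\in(0,1-\lambda]$ for which $\gamma=a\sigma/2$ lies in $(1-\beta,1)$. Let $T=\frac\sigma2\operatorname{tridiag}(1,0,1)$ have order $n$. Give these unknowns to one thread with phase zero, and start from the vector of ones. A forward sweep is
$$x_i^{k+1}=\gamma x_{i-1}^{k+1}+\gamma x_{i+1}^k+(1+\beta-a)x_i^k-\beta x_i^{k-1},$$
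and a backward sweep is its mirror image. Since $\gamma<1$, induction on $k$ shows that the entries of $x^k$ are bounded independently of $n$, and that $x_i^k-y_k\to0$ as $\min(i,n-i)\to\infty$, where
$$(1-\gamma)y_{k+1}=(1+\beta-a+\gamma)y_k-\beta y_{k-1},\qquad y_0=y_{-1}=1.$$
Hence $\|x^k\|_A/\|x^0\|_A\to|y_k|$ as $n\to\infty$. The number 1 is not a characteristic root, because $a\ne2\gamma$, and the product of the roots is $\beta/(1-\gamma)>1$. So $y_k$ is unbounded and $H=\infty$. ∎

## 3. First order Richardson

The first order method is the case $\beta=0$. Its analysis extends to all $\beta\le1/2$. We begin with an example that will serve for every $\beta$.

Let the speeds be generic, and number the threads so that $h_1>h_2$. Take
$$A=\begin{pmatrix}1&-\rho\\-\rho&1\end{pmatrix},\qquad\rho=1-\lambda,\qquad x(0)=\begin{pmatrix}1\\1\end{pmatrix}, \tag{3.1}$$
and let thread $i$ update $x_i$ at the times $h_i,2h_i,\dots$. Since $h_1>h_2$, there is a constant $L$ such that the indices of any $L$ consecutive updates contain both patterns $2,2$ and $2,1,2$.

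Suppose $H<\infty$, and let $m$ be $L$ plus the number of updates in $(0,H]$. Then $m\le CH$, and the error has been halved at time $t_m$. We have $\|x\|_A^2\ge\frac\lambda2(x_1+x_2)^2$, with equality at time 0. With $V=\sum_{k\le m}\delta_k^2$ and $Q=\sum_{k\le m}q_k^2$, it follows that
$$\Big|\sum_{k\le m}\delta_k\Big|\ge1,\qquad mV\ge1. \tag{3.2}$$
None of our lower bounds exceeds order $\kappa$, so in proving them we may assume $m\le\kappa$.

**Lemma 3.1.** *In this example, let $H<\infty$ and $m\le\kappa$. Suppose either that no update is missed, or that $\mu\ge1$ and $u_k\delta_k\ge0$ for all $k$. Then, for $k\le m$,*
$$E(t_k)\le C\lambda,\qquad(1+\mu)\delta_k^2\le C\lambda,\qquad |g|V+\mu Q+\sum_{l\le m}u_l\delta_l\le C\lambda. \tag{3.3}$$
*In particular, $\|x\|_2\le C$ and $|x_1-x_2|\le C\sqrt\lambda$ up to time $t_m$. If no update is missed and $\beta>0$, then also*
$$V\le CQ/a^2. \tag{3.4}$$

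*Proof.* By (2.6) and Lemma 2.1, update $k$ increases $E$ by at most $\lambda\delta_k^2/2$. We always have $\mu\delta_k^2\le2E(t_k)$. If nothing is missed, then also $\delta_k^2\le CE(t_k-)$, because $r_k^2\le2E(t_k-)$ and $\beta^2\le a\mu\le4\mu$. In either case $E(t_k)\le(1+C\lambda)E(t_k-)$. Since $E(0)=\lambda$ and $m\lambda\le1$, the first two bounds follow. For $g<0$ they give $|g|V\le C\lambda$. Summing (2.6) now gives the third bound.

To prove (3.4), let $k<k'$ be consecutive updates of $x_2$. Let $e$ be the step of $x_1$ between them, with $e=0$ if there is none. Then $r_{k'}-r_k=-\delta_k+\rho e$. By (2.2), this difference also equals $(q_{k'}-\beta q_k)/a$. Hence
$$|\delta_k-\rho e|\le(|q_k|+|q_{k'}|)/a .$$
Cut $\{1,\dots,m\}$ into blocks of length between $L$ and $2L$, and let $S$ be the sum of the $|q_k|$ over one block. Within the block, two steps of the same unknown differ by at most $S\le4S/a$. The pattern $2,2$ therefore bounds all steps of $x_2$ by $CS/a$. The pattern $2,1,2$ then does the same for $x_1$. Squaring and summing over the blocks gives (3.4). ∎

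**Theorem 3.2.** *Let the speeds be generic. For every $\tau\in[0,1]$, every real $\alpha$ and every $\beta\le1/2$,*
$$H(\alpha,\beta)\ge c\,\kappa/\log^{3/2}\kappa .$$

For $\rho=1-\lambda$, condition (1.1) implies $\beta<1/3$, so the theorem covers that whole region. It also covers overrelaxation with $\beta=0$ and $\alpha$ near 2.

*Proof.* Run (3.1) with no missed updates. We first show that
$$|g|+\mu\le Cm\lambda. \tag{3.5}$$
For $|g|$, this follows from (3.2) and (3.3). For $\mu$ there is nothing to prove if $\beta=0$, and three cases remain.

- If $\beta<0$, pair the steps of each unknown, starting from the last. This gives $1\le\sum|q_k|\le\sqrt{mQ}$, so $\mu\le m\mu Q\le Cm\lambda$.
- If $0<\beta\le1/2$ and $g\ge1$, then $\mu\le g+\frac12\le2g$.
- If $0<\beta\le1/2$ and $g<1$, then $a>1/3$. Now (3.2) and (3.4) give $1\le CmQ$, and again $\mu\le Cm\lambda$.

Let $w_k=x_1(t_k)-x_2(t_k)$, with $w_0=0$. Put $\chi_k=1$ if $i_k=1$ and $\chi_k=-1$ otherwise. If $j$ is the unknown not being updated, then $r_k=-\chi_kw_{k-1}-\lambda x_j(t_k)$. So (2.4) gives
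$$\delta_k=-2\chi_kw_{k-1}+\xi_k,\qquad w_k=-w_{k-1}+\chi_k\xi_k,$$
where $\xi_k=-2(\lambda x_j(t_k)+g\delta_k+\mu q_k)$. By (3.3) and (3.5),
$$\sum_{k\le m}|\xi_k|\le C\Big(m\lambda+\sqrt{m\lambda(|g|+\mu)}\Big)\le Cm\lambda .$$
Solving the recurrence for $w_k$, we obtain
$$\sum_{k\le m}\delta_k=\sum_{l\le m}\xi_l\Big(1+2(-1)^l\chi_l\sum_{k=l+1}^m(-1)^k\chi_k\Big).$$

It remains to bound the inner sum. The $s$th update of $x_i$ has index $k=s+\lfloor s\vartheta\rfloor$, where $\vartheta=h_i/h_j$. For $s=2s'+\epsilon$ with $\epsilon\in\{0,1\}$,
$$(-1)^k=(-1)^\epsilon f(s'\vartheta+\epsilon\vartheta/2),\qquad f(y)=(-1)^{\lfloor2y\rfloor}.$$
The inner sum thus splits into four sums of the form (2.3), and is $O(\Delta(m))$. By (3.2), $1\le C\Delta(\kappa)\,m\lambda$. Since $m\le CH$, the theorem follows. ∎

## 4. Second order Richardson

Values of $\beta$ near 1 change the exponent.

**Theorem 4.1.** *Let the speeds be generic, $\kappa\ge2$ and $\tau\in[0,1]$.*

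*(i) There are parameters $\alpha,\beta$ such that, for all matrices (2.1) and all executions by the threads of Section 2,*
$$\|x(t)\|_A\le C\exp\Big(-\frac{c\,t}{\kappa^{2/3}\log\kappa+\tau\kappa}\Big)\|x(0)\|_A .$$

*(ii) For all real $\alpha,\beta$,*
$$H(\alpha,\beta)\ge c\Big(\kappa^{2/3}+\frac{\tau\kappa}{\log^3\kappa}\Big).$$
*This remains true if only matrices with $T\ge0$ are admitted.*

The constants do not depend on the number of unknowns or on the partition. In (ii), the parameters may be tuned with full knowledge of the speeds.

The exponent can be understood by regarding $\mu$ as a mass. A large mass limits the size of the steps and costs time $\sqrt{\mu\kappa}$. On the other hand, by (3.4), the irregular interleaving of the threads prevents the steps from being constant. The term $\mu q_k^2$ in (2.6) then acts as a friction of size $1/\mu$, which costs time $\kappa/\mu$. The two costs balance at $\mu=\kappa^{1/3}$.

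### 4.1. The upper bound

We prove (i) for a class of executions that need not be periodic. Fix $R\ge1$, and let $D\ge1$ and $0<\eta\le1$. Suppose that for each unknown $i$ there are a number $h(i)\in[1/R,1]$ and a right-continuous function $\psi_i:[0,\infty)\to[-1,1]$ which jumps by $h(i)$ at each update of $x_i$ and has slope $-1$ between these updates. Thus $\psi_i$ measures how far $x_i$ is ahead of a uniform pace. Let $\bar\psi_i$ be the mean of its two one-sided limits.

We call the execution *$(D,\eta)$-regular* if, in addition, $t_k-t_l\le1$ whenever $l\in M_k$, and the following hold for all $i,j$ and every set $J$ of consecutive updates of $x_j$.

- **(R1)** $\big|\sum_{k\in J}\bar\psi_i(t_k)\big|\le D+\eta|J|$.
- **(R2)** At most $D+\eta|J|$ updates in $J$ *conflict with* $i$, that is, miss or are missed by an update of $x_i$.

**Theorem 4.2.** *There are $C_0,C,c>0$, depending only on $R$ and $K$, with the following property. Let $\mu=D^2/\eta$ and $g=C_0\eta$, that is,*
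$$\alpha=\frac1{2\mu+g+\frac12},\qquad\beta=\frac{\mu}{\mu+g+\frac12}. \tag{4.1}$$
*Then every $(D,\eta)$-regular execution on a matrix (2.1) satisfies*
$$E(t)\le Ce^{-ct/\Theta}E(0),\qquad\Theta=D^2/\eta^2+\eta\kappa .$$

Both regularity conditions enter the proof through a summation lemma.

**Lemma 4.3.** *Suppose that $|\sum_{k\in J}w_k|\le D+\eta|J|$ for all intervals $J\subset\{1,\dots,m\}$. Then for real $f_0,\dots,f_m$,*
$$\Big|\sum_{k=1}^mw_kf_k\Big|\le\eta\sum_{k=1}^m|f_k|+D\Big(|f_0|+\sum_{k=1}^m|f_k-f_{k-1}|\Big).$$

*Proof.* For $f\ge0$, apply the hypothesis to each maximal interval of $\{k\ge1:f_k>y\}$ and integrate over $y>0$. The integral of the number of these intervals is at most the expression in parentheses. For general $f$, add the bounds for its positive and negative parts. ∎

*Proof of Theorem 4.2.* In this proof, constants depend only on $R$ and $K$. Since $|\psi_i|\le1$, an unknown waits at most time 2 for its next update, and it is updated at most $R(\ell+2)$ times in an interval of length $\ell$. We repeatedly use
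$$\sum_{i,j}|A_{ij}|\,y_iz_j\le(1+K)\|y\|_2\|z\|_2, \tag{4.2}$$
as well as $1\le D\le\mu$, $\mu/\eta\le\Theta$ and $\mu\kappa\le\Theta^2$.

Fix $0\le s<t$. Unless indicated otherwise, sums over updates extend over $s<t_k\le t$. Define
$$V_j=d_j(s)^2+\sum_{i_k=j}\delta_k^2,\qquad Q_j=\sum_{i_k=j}q_k^2,\qquad G_j=\sum_{i_k=j,\ s-1<t_k\le s}\delta_k^2 .$$
In this proof $V=\sum V_j$ and $Q=\sum Q_j$, and we put $G=G(s)=E(s)+\sum G_j$.

*Step 1: the energy estimate.* Apply Lemma 4.3 and (R2) to the squared steps of $x_j$, with $f_0=d_j(s)^2$. For each $i$, the sum of $\delta_k^2$ over the updates of $x_j$ in $(s-1,t]$ that conflict with $i$ is at most
$$Z_j=G_j+\eta V_j+Dd_j(s)^2+2D\sqrt{V_jQ_j}.$$
An update misses, or is missed by, at most $C$ updates of any one unknown. By the Cauchy–Schwarz inequality and (4.2),
$$\sum_k|u_k\delta_k|\le C\sum_{i,j}|T_{ij}|\sqrt{Z_iZ_j}\le C\big(G+\eta V+D\sqrt{VQ}\big)\le C_1(G+\eta V)+\tfrac\mu4Q .$$
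The last step uses $D^2/\mu=\eta$. The constant $C_1$ does not depend on $C_0$, and we take $C_0=C_1+1$. Summing (2.6), and noting that $g\|d(s)\|_2^2\le CG$, we get
$$E(t)+\eta V+\mu Q+\sum_k|u_k\delta_k|\le CG. \tag{4.3}$$

*Step 2: a multiplier identity.* Let
$$W(t)=\mu\sum_ih(i)\,x_id_i+\sum_i\psi_i\,x_i\,(Ax)_i .$$
Then $|W|\le C\sqrt{\mu\kappa}\,E\le C\Theta E$, and $W'=-\|x\|_A^2$ between updates.

Consider an update $k$ of $x_j$, and write $x=x(t_k-)$. The first term of $W$ jumps by $\mu h(j)(x_jq_k+\delta_k^2)$. The second jumps by
$$-h(j)x_jr_k+\delta_k\sum_iA_{ij}\psi_i(t_k)x_i+\psi_j(t_k)\delta_k(\delta_k-r_k).$$
We have $\psi_j(t_k)=\bar\psi_j(t_k)+h(j)/2$, and $\psi_i(t_k)=\bar\psi_i(t_k)$ for $i\ne j$. By (2.4), the total jump is
$$\Big[\mu h(j)\delta_k^2+\psi_j(t_k)\delta_k(\delta_k-r_k)\Big]+\sum_iA_{ij}\bar\psi_i(t_k)\,x_i\delta_k-h(j)\,g\,x_j\delta_k-h(j)\,x_ju_k. \tag{4.4}$$
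Thus $P=\int_s^t\|x\|_A^2$ equals $W(s)-W(t)$ plus the sum of the jumps (4.4).

*Step 3: the sum of the jumps.* Assume $t\ge s+1$. By (2.4) and (4.3), the bracketed terms in (4.4) contribute at most
$$C\Big(\mu V+\mu Q+\sum_k|u_k\delta_k|\Big)\le C\Theta G.$$

For the other terms, let $Y_i=V_i+\int_s^tx_i^2$ and $Y=\sum Y_i$. On a unit interval, the supremum of $x_i^2$ is at most twice its integral plus $C$ times the sum of its squared jumps. Covering $[s,t]$ by unit subintervals with bounded overlap gives, for all $i,j$,
$$x_i(s)^2+\sum_{i_k=j}x_i(t_k-)^2\le CY_i .$$

Fix $i,j$. Along the updates of $x_j$, put $f_k=x_i(t_k-)\delta_k$, with initial term $f_0=x_i(s)d_j(s)$. The difference between $f_k$ and its predecessor is $x_i(t_k-)q_k$ plus $\delta_k^-$ times an increment of $x_i$. These increments are taken over disjoint intervals of length at most 2, so their squares sum to at most $CV_i$. The right-hand side of Lemma 4.3, for $f$ or for $|f|$, is therefore at most $CB_{ij}$, where
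$$B_{ij}=\sqrt{Y_i}\,\Big(\eta\sqrt{V_j}+D\sqrt{Q_j}+D|d_j(s)|\Big)+D\sqrt{V_iV_j}.$$
By (4.2) and (4.3),
$$\sum_{i,j}|A_{ij}|B_{ij}\le C\big(\sqrt{\eta GY}+\Theta G\big). \tag{4.5}$$
By (R1), this bounds the total contribution of the second term in (4.4). The third term contributes at most $C\eta\sum_j\sqrt{Y_jV_j}\le C\sum_jB_{jj}$, which is also covered by (4.5).

In the fourth term, an update $k$ of $x_i$ that misses an update $l$ of $x_j$ contributes at most $|T_{ij}|\,|x_i(t_k-)\delta_l|$. We sum $|x_i(t_k-)\delta_l|$ over such pairs, for fixed $i,j$.

- If $t_l>s$, replace $x_i(t_k-)$ by $x_i(t_l-)$, at a total cost of $C\sqrt{V_iV_j}$. What remains is at most $C$ times the sum of $|f_l|$ over updates conflicting with $i$. By (R2) and Lemma 4.3, these pairs give at most $CB_{ij}$.
- If $t_l\le s$, compare $x_i(t_k-)$ with $x_i(s)$. These pairs give at most $C(|x_i(s)|+\sqrt{V_i})\sqrt{G_j}$. By (4.2), the sum of these bounds with weights $|T_{ij}|$ is at most $C(\kappa^{1/2}+\eta^{-1/2})G\le C\Theta G$.

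Altogether, $P\le C(\Theta G+\sqrt{\eta GY})$. Since $Y\le\kappa P+V$, $\eta V\le CG$ and $\eta\kappa\le\Theta$, we conclude that $P\le C\Theta G$.

*Step 4: exponential decay.* We have $\mu\int_s^t\|d\|_2^2\le2\mu V\le C\Theta G$. The integral over $[s,t]$ of the function $G(\cdot)-E(\cdot)$ is at most $G(s)+V$. Letting $t\to\infty$, we find
$$F(s):=\int_s^\infty G(s')\,ds'\le C\Theta\,G(s)\qquad(s\ge0).$$
As $F'=-G$ almost everywhere and $G(0)=E(0)$, this gives $F(s)\le C\Theta e^{-cs/\Theta}E(0)$. For $t\ge\Theta$, average the inequality $E(t)\le CG(s)$ over $s\in[t-\Theta,t]$ to obtain $E(t)\le CF(t-\Theta)/\Theta$. For $t<\Theta$, use (4.3) with $s=0$. ∎

*Proof of Theorem 4.1(i).* For an unknown $i$ of thread $\nu$, take $h(i)=h_\nu$, and let $\psi_i$ vanish at the ends of the sweeps. Then $|\psi_i|\le1$. The function $\bar\psi_i$ has period $2h_\nu$, has variation at most 4 per period, and is odd about $\phi_\nu$. In particular, its mean is zero.

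Suppose $j$ belongs to the same thread. Modulo the period, its update times alternate between two points symmetric about $\phi_\nu$. Consecutive terms in (R1) cancel, so the sum is at most 1 in modulus. There are no conflicts.

Suppose $j$ belongs to another thread $\nu'$. Its update times form two arithmetic progressions with difference $2h_{\nu'}$. By (2.3), the sum in (R1) is $O(\Delta(|J|))$. An update of $x_j$ can conflict with $i$ only if its time lies in one of two arcs of length at most $2\tau$ modulo $2h_\nu$. So the number of conflicts is $O(\tau|J|+\Delta(|J|))$.

Treating $m\le\kappa^2$ and $m>\kappa^2$ separately, we see that $\Delta(m)\le C(\log^{3/2}\kappa+m/\kappa)$. Also, (R1) and (R2) are trivial for $\eta=1$. Hence, for a large enough constant $C_2$, every execution is regular with $R=1/\min_\nu h_\nu$ and
$$D=C_2\log^{3/2}\kappa,\qquad\eta=\min\big\{1,\;C_2(\kappa^{-1/3}\log\kappa+\tau)\big\}. \tag{4.6}$$
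Then $\Theta\le C(\kappa^{2/3}\log\kappa+\tau\kappa)$. Since $d(0)=0$, Theorem 4.2 gives the assertion. ∎

### 4.2. The lower bound

*Proof of Theorem 4.1(ii).* All matrices used in Lemma 2.1, in Section 3 and below have $T\ge0$. By Theorem 3.2, we may assume $\beta>1/2$. We return to the example (3.1) and its notation, with $H<\infty$ and $m\le\kappa$.

*The term $\kappa^{2/3}$.* Let no update be missed. Since $a=\beta/\mu$, (3.3) and (3.4) give $V\le C\mu^2Q\le C\mu\lambda$. Also $|\delta_k|\le C\sqrt{\lambda/\mu}$. By (3.2),
$$m\ge c\,\kappa/\mu\qquad\text{and}\qquad m^2\ge c\,\mu\kappa. \tag{4.7}$$
Multiplying these inequalities gives $m^3\ge c\kappa^2$.

*The latency term.* After decreasing $\tau$ by a constant factor, we may assume $\tau<h_2$. Write $\Delta=\Delta(\kappa)$, and let $C_3\ge1$ be a large constant. If $\mu\tau\le C_3\Delta^2$, then (4.7) gives $m\ge c\tau\kappa/\Delta^2$, as required. If $g\ge1$, then (3.2) and (3.3) give $m\ge c\kappa$. So assume that $\mu\tau>C_3\Delta^2$ and $|g|\le1$. In particular, $\mu\ge1$.

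We now run the example with missed updates. For an update $k$ of $x_i$, let $j$ be the other unknown, and put $e_k=d_j(t_k)$ and $f_k=e_k\delta_k$. Call $k$ *exposed* if $x_j$ was updated during $[t_k-\tau,t_k)$. Let an exposed update miss that update exactly when the resulting step has $e_k\delta_k>0$.

A miss gives $u_k=\rho e_k$ and changes the step by $-a\rho e_k$. Hence $u_k\delta_k\ge0$ for all $k$, and $f_k\le2u_k\delta_k+ae_k^2$ for exposed $k$. Both (3.2) and (3.3) apply to this run. Since $\sum e_k^2\le CV$ and $a\le1/\mu$,
$$\sum_{k\le m\ \text{exposed}}f_k\le C(\lambda+V/\mu). \tag{4.8}$$

We next estimate this sum from below. Fix $i$, and let $\vartheta=h_i/h_j$. Let $\sum'$ run over the updates $k\le m$ of $x_i$. Write $k^-$ for the preceding update of $x_i$, or for the initial state, where $f=0$. By the Cauchy–Schwarz inequality,
$$\sum\nolimits'|f_k-f_{k^-}|\le C\sqrt{VQ}.$$
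The $s$th update of $x_i$ is exposed exactly when the fractional part of $s\vartheta$ lies in $(0,\tau/h_j]$. The number of updates of $x_j$ between it and its predecessor is $N_k=\lfloor s\vartheta\rfloor-\lfloor(s-1)\vartheta\rfloor$. Summation by parts therefore gives
$$\sum\nolimits'_{\text{exposed}}f_k=\frac\tau{h_j}\sum\nolimits'f_k+O\big(\Delta\sqrt{VQ}\big),\qquad\sum\nolimits'N_kf_k=\vartheta\sum\nolimits'f_k+O\big(\sqrt{VQ}\big). \tag{4.9}$$

Let $z_k=x_i(t_k)-x_j(t_k)$, which is initially zero. Then
$$z_k-z_{k^-}=\delta_k-N_ke_k+O\Big(\sum_{k^-<l<k}|q_l|\Big).$$
Multiply by $\delta_k$ and sum by parts. The boundary term is $O(\lambda)$ by Lemma 3.1, so
$$\sum\nolimits'\delta_k^2-\sum\nolimits'N_kf_k=-\sum\nolimits'q_kz_{k^-}+O\big(\lambda+\sqrt{VQ}\big). \tag{4.10}$$
Since $z_k=\delta_k-r_k-\lambda x_j(t_k)$, equation (2.4) gives $|z_k|\le C(\lambda+|\delta_k|+|e_k|)+\mu|q_k|$. Consequently,
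$$\sum\nolimits'|q_kz_{k^-}|\le C\big(\lambda\sqrt{mQ}+\sqrt{VQ}+\mu Q\big)\le C\big(\lambda+\sqrt{VQ}\big).$$

Combining (4.9) and (4.10), we find
$$\sum\nolimits'_{\text{exposed}}f_k=\frac{\tau}{h_i}\sum\nolimits'\delta_k^2+O\big(\lambda+\Delta\sqrt{VQ}\big).$$
Add these identities for $i=1,2$, and use (4.8) and $Q\le C\lambda/\mu$. This gives
$$\tau V\le C\big(\lambda+\Delta\sqrt{VQ}+V/\mu\big)\le C\big(\lambda+\sqrt{\lambda\tau V}+\tau V/C_3\big),$$
with $C$ independent of $C_3$. For $C_3$ large enough, it follows that $\tau V\le C\lambda$. By (3.2), $m\ge c\tau\kappa$. ∎

## 5. Discussion

The parameters (4.1), (4.6) depend on the speeds only through a lower bound on the sweep times and an upper bound on the discrepancy. For $\tau=0$, both $\alpha$ and $1-\beta$ are of order $\kappa^{-1/3}/\log^2\kappa$. Thus $\alpha$ is far below the value 1 used in the experiments of [4]. These parameters violate (1.1) for large $\kappa$.

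For the five-point Laplacian on an $N\times N$ grid, $\kappa$ is of order $N^2$. Theorem 4.1 then gives the time scale $N^{4/3}\log N$ whenever $\tau\le N^{-2/3}$. With a fixed number of threads and comparable subdomains, this allows data to be late by the time of order $N^{4/3}$ single updates.

Some acceleration remains under much weaker assumptions on the speeds. If all ratios of distinct threads' sweep times are irrational, then $\Delta(m)=o(m)$ by equidistribution. For $\tau=0$ and each $\eta>0$, the executions are then $(D,\eta)$-regular for some $D$ independent of $\kappa$. Theorem 4.2 gives $\inf_{\alpha,\beta}H=o(\kappa)$. With perfectly balanced threads, this can fail.

**Proposition 5.1.** *Let $p=3$, $h_1=h_2=h_3=1$, $\tau=0$ and $K\ge2$. Then $H(\alpha,\beta)\ge c\kappa$ for all real $\alpha,\beta$.*

*Proof.* Give each thread eight unknowns, of which only the middle two are coupled to other threads or carry an error. Identify this pair with a complex number $x_\nu$. With $\rho=1-\lambda$ and $\zeta=\rho(1+\mathrm i)/2$, put
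$$(Tx)_\nu=\zeta x_{\nu-1}+\bar\zeta x_{\nu+1},\qquad\nu\in\mathbb Z/3\mathbb Z .$$
The real form of $T$ is symmetric, and $\rho(|T|)=2\rho$. On the coupled unknowns, $A$ has the eigenvalue $\lambda$ on the complex span of $(1,1,1)$, and its other eigenvalues exceed $1/2$. With phases $-\frac13,0,\frac13$, the pairs are updated in cyclic order. We count the update of a pair as one complex update, and start from $(1,1,1)$.

Suppose $H<\infty$, and let $m\le CH$ be the first such update after time $H$. Then $S=\sum_{k\le m}\delta_k$ satisfies $|S|\ge3/2$. We may assume $m\le\kappa$. The first paragraph of the proof of Lemma 3.1 gives $E\le C\lambda$ up to update $m$. So the three values are bounded and differ by $O(\sqrt\lambda)$, and $\mu|\delta_k|^2\le C\lambda$. Together with $|S|\ge3/2$, the last bound gives $\sqrt{\mu\lambda}\le Cm\lambda$.

Let $y_k$ be the value produced by update $k$, with $y_k=1$ for $k\le0$. Then
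$$r_k=-\lambda y_{k-3}+\zeta(y_{k-1}-y_{k-3})+\bar\zeta(y_{k-2}-y_{k-3}),$$
and therefore
$$\sum_{k\le m}r_k=\tfrac13(2\zeta+\bar\zeta)\,S+O\big(m\lambda+\sqrt\lambda\big).$$
On the other hand, (2.2) gives
$$\sum_{k\le m}r_k=\frac{1-\beta}a\,S+\frac\beta a(d_1+d_2+d_3)=\frac{1-\beta}a\,S+O\big(\sqrt{\mu\lambda}\big).$$
The number $(1-\beta)/a$ is real, while $\frac13(2\zeta+\bar\zeta)$ has imaginary part $\rho/6$. Hence $1\le C(m\lambda+\sqrt\lambda)$, which proves the claim for large $\kappa$. For bounded $\kappa$ it follows from $H\ge1$. ∎

Our results have the following restrictions.

- Theorem 4.1 assumes constant speeds. Varying speeds are covered only as far as they meet the hypotheses of Theorem 4.2.
- Our threads sweep symmetrically and in place. The second order code of [4] reproduces the synchronous method on one thread, so our theorems do not describe its measured behavior. We report no experiments.
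- The lower bounds concern the worst-case halving time. They are not statements about the Laplacian or about asymptotic convergence factors.

## 6. Conclusion

For symmetric in-place sweeps at almost all constant speeds, the optimal worst-case halving time of second order Richardson on the class (2.1) is $\kappa^{2/3}+\tau\kappa$, up to logarithmic factors. With small latency, parameters outside the region (1.1) thus gain a factor $\kappa^{1/3-o(1)}$ over all parameters inside it and over the first order method. No constant parameters recover the synchronous order $\sqrt\kappa$. The exact logarithmic factors, and the optimal time for rational speed ratios when $T\ge0$, are not determined here.
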